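\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\miz}[1]{\texttt{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pred}{N^{-}}

\begin{document}

\title{Saving one reasoning path can make\\ irredundant clausal proofs exponentially longer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P\k{a}k measures the legibility of a proof script by the number of its reasoning paths, the maximal runs in which each step
cites the one before. We ask what it costs to lower this number when the proof may be rewritten, and not only reordered. We
consider scripts whose statements are clauses and whose steps cite a bounded number of premises, all of them needed. For every
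fixed $K\geq1$ there are formulas that have such a refutation with $K+1$ paths and at most $N$ steps, while $K$ paths require
$2^{\Omega(N/\log^4N)}$ steps. This is optimal up to the polylogarithmic factor. For other formulas with refutations of length
at most $N$, even $N/(\log N)^{1+\varepsilon}$ paths force superpolynomial length. The case $K=1$ separates linear resolution
without tautological clauses exponentially from general resolution.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

A step of a formal proof is easier to follow when it uses the statement just above it. The Mizar language marks such steps with
the word \miz{then}, and they divide a script into \emph{reasoning paths}. P\k{a}k \cite{Pak} proved that ordering the steps of a
given proof so as to obtain few paths is NP-complete.

An author who fails to reorder a proof well can still write another one. The results of \cite{Pak} leave this possibility
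untouched. Indeed, the Mizar scripts that realize the hard graphs in \cite[Section~6]{Pak} prove a trivial statement, and none of
their references is needed. We therefore ask whether illegibility can be a property of a theorem. \emph{Are there statements
which have short proofs, but no short proof with few reasoning paths? How much can it cost to save a single path?}

Two restrictions are needed to give the question content. First, any step becomes a ``then'' step if it cites its predecessor
without using it. The Mizar utility RELPREM, described in \cite[Section~1.2]{Pak}, reports references of this kind. We forbid
them, and call a script \emph{irredundant} if every step logically needs all its premises. Second, one can pass from $\phi$ to an
unrelated known fact $\psi$ by way of $\phi\wedge\psi$. We exclude this by requiring statements to be propositional clauses. We
do not fix inference rules: a step may state any clause that follows from a bounded number of premises. The bound reported for
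Mizar in \cite{Pak} is 25.

In this setting we prove the following (Theorem~\ref{main}). For every $K\geq1$ and every large $t$ there is a formula with an
irredundant refutation that has at most $K+1$ paths and $(K+1)t$ steps, while all irredundant refutations with at most $K$ paths
have $2^{\Omega(t/\log^4t)}$ steps. The result is nearly optimal at both ends of the range of $K$
(Corollaries~\ref{fixed} and~\ref{many}).

\subsection{Related works}

Work on the legibility of a fixed proof graph was continued in \cite{PakClose}, and memory-based measures of the order of steps
are studied for Metamath in \cite{LKR}. When all arcs are references, the least number of paths is one more than the jump number
of the associated partial order (see \cite{BH}).

The closest earlier work concerns \emph{linear resolution} \cite{Loveland,Luckham}, whose refutations are the resolution
refutations with one reasoning path. Buresh-Oppenheim and Pitassi \cite{BP} showed that it simulates tree-like resolution, and
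that it simulates general resolution once suitable tautological axioms are added. Buss and Johannsen \cite{BJ} discussed linear
resolution with restarts, which correspond to new paths, and proved that regular resolution does not simulate linear resolution.
These papers leave open whether linear resolution polynomially simulates general resolution. Our case $K=1$ gives a negative
answer under the common convention that clauses are not tautological. We claim nothing about the variant in which tautologies
may serve as premises, since a tautology is never a needed premise. We know of no published lower bound that separates $K$ paths
from $K+1$.

Our gadget combines pebbling formulas \cite{BW,BIW} with the pigeonhole principle on an expander \cite{BW}. In this it resembles
the stone formulas of \cite{AJPU} and their sparse version \cite{VEJN}, which separate regular from general resolution. Our main
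tool is a set of assignments that cannot be left by flipping a variable of a false axiom. It is related to autarkies \cite{MS}
and to blocked clauses \cite{Kullmann}. We use it together with an observation familiar from local search
\cite{Papadimitriou,Schoening}: one of these flips always leads towards any given assignment that satisfies the axiom.

\medskip

Section~\ref{repr} defines clausal scripts and their paths. Section~\ref{trees} builds paths from decision trees.
Section~\ref{traps} gives a condition under which a group of axioms is useless unless a path starts inside it.
Section~\ref{cost} constructs such groups and proves the main theorem. Section~\ref{other} draws the consequences, also for other
legibility criteria, and Section~\ref{conclusion} concludes. Logarithms are binary.

\section{Graph representation of clausal proofs}\label{repr}

A \emph{clause} is a finite set of literals without a complementary pair, read as a disjunction. Its \emph{width} is its size. A
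\emph{formula} is a finite set of non-empty clauses, called \emph{axioms}.

\begin{defi}
A \emph{script} over a formula $F$ is a sequence of steps. A step consists of a clause and a set of \emph{premises} that together
imply it, each premise being an axiom or an earlier step. The \emph{length} is the number of steps. The script is
\begin{enumerate}
\item[(i)] a \emph{refutation} if its last clause is empty,
\item[(ii)] \emph{$r$-bounded} if every step has at most $r$ premises,
\item[(iii)] \emph{irredundant} if the clause of a step never follows from a proper subset of its premises.
\end{enumerate}
\end{defi}

Since clauses are not tautologies, every step has a premise. A \emph{resolution} step derives the clause $A\cup B$ from
$A\cup\{x\}$ and $B\cup\{\neg x\}$, where the variable $x$ does not occur in $A\cup B$. Neither premise is contained in
$A\cup B$, so resolution scripts are 2-bounded and irredundant.

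The proof graph has the steps as vertices, and a reference arc from $u$ to $v$ whenever $u$ is a premise of $v$. Axioms play the
role of library theorems and, as in \cite{Pak}, are not vertices. A \emph{``then'' step} has the directly preceding step among
its premises. Cutting the script before every step that is not a ``then'' step divides it into maximal reasoning paths, which we
call simply \emph{paths}. A step whose premises are all axioms starts a path, in whatever order the script is written.

As an illustration, take the axioms $1\colon x\vee y$, $2\colon x\vee\neg y$, $3\colon\neg x\vee y$ and
$4\colon\neg x\vee\neg y$. The script on the left has two paths in every order. The one on the right has a single path, at the
price of one more step.
\begin{center}
\begin{tabular}{l@{\qquad\qquad}l}
\miz{A:} $x$ \miz{by 1,2;} & \miz{A:} $x$ \miz{by 1,2;}\\
$\neg x$ \miz{by 3,4;} & \miz{then} $y$ \miz{by 3;}\\
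\miz{then contradiction by A;} & \miz{then} $\neg x$ \miz{by 4;}\\
 & \miz{then contradiction by A;}
\end{tabular}
\end{center}

\section{Reasoning paths determined by decision trees}\label{trees}

Let $C$ be a clause and $\A$ a set of clauses. A \emph{decision tree for $C$ over $\A$} is a binary tree whose inner nodes query
variables that do not occur in $C$, none of them twice on a branch. For a node $v$, let $\alpha_v$ be the partial assignment that
falsifies the literals of $C$ and records the answers leading to $v$. Every leaf $v$ must be labelled by a clause of $\A$ that
$\alpha_v$ falsifies. In particular, the labels together imply $C$.

The next lemma is a form of the known simulation of tree-like by linear resolution \cite{BP,BJ}. We include a proof because we
need to control the first clause and to avoid tautologies.

\begin{lem}\label{linear}
Suppose that $C$ has a decision tree over $\A$ with $L$ leaves. Then there are clauses $D_0,\ldots,D_k$ with $k\leq2(L-1)$,
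$D_0\in\A$ and $D_k\subseteq C$, such that each $D_i$ with $i\geq1$ is obtained by resolution from $D_{i-1}$ and a clause of
$\A\cup\{D_0,\ldots,D_{i-2}\}$. If $A\in\A$ and $\A\setminus\{A\}$ does not imply $C$, then we can take $D_0=A$.
\end{lem}
\begin{proof}
If a node queries $x$ and no label in one of its two subtrees mentions $x$, replace the node by that subtree. The result is a
smaller decision tree for $C$. So we may assume that both subtrees of every inner node have a label that mentions its variable.

Let $L_v$ be the number of leaves below $v$. We show by induction on $v$ that if the last clause of the sequence is falsified at
some leaf below $v$, then at most $2(L_v-1)$ further steps lead to a clause falsified by $\alpha_v$.

For a leaf there is nothing to do. Let $v$ query $x$ and have children $v_0,v_1$, with the given leaf below $v_0$. By induction we
reach a clause $D'$ falsified by $\alpha_{v_0}$. If it does not mention $x$, we are done. Otherwise choose a leaf $u$ below $v_1$
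whose label mentions $x$, necessarily with the opposite sign, and resolve $D'$ with this label. The resolvent is falsified by
$\alpha_u$. By induction we reach $D''$ falsified by $\alpha_{v_1}$. If $D''$ mentions $x$, we resolve it with $D'$. The last
clause is now falsified by $\alpha_v$, and we have used at most $2(L_{v_0}-1)+2(L_{v_1}-1)+2=2(L_v-1)$ steps. Each resolvent is
falsified by a partial assignment, so it has no complementary pair.

Apply this to the root, with any label as $D_0$. If $\A\setminus\{A\}$ does not imply $C$, then $A$ is one of the labels.
\end{proof}

\begin{lem}\label{toresolution}
A formula with an $r$-bounded refutation of length $L$, irredundant or not, has a resolution refutation of length at most $2^rL$.
\end{lem}
\begin{proof}
We obtain a subclause of each step $C$ in turn. Choose a minimal set of premises that implies $C$. Under the partial assignment
that falsifies $C$, this set becomes minimally unsatisfiable. By Tarsi's lemma \cite{AL}, a minimally unsatisfiable set of clauses
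has more clauses than variables. Querying its variables gives a decision tree for $C$ with at most $2^{r-1}$ leaves. It remains a
decision tree when the labels are replaced by the subclauses already obtained. Lemma~\ref{linear} now gives a subclause of $C$ in
at most $2^r$ steps.
\end{proof}

\section{Traps}\label{traps}

\begin{defi}
Let $H$ be a formula with the set of variables $Y$. A \emph{trap} of $H$ is a non-empty set $R$ of assignments
$Y\to\{0,1\}$ with the following property: if $\sigma\in R$ falsifies $A\in H$, then flipping any one variable of $A$ in $\sigma$
gives an element of $R$. A clause, possibly with variables outside $Y$, is \emph{safe} if every $\sigma\in R$ satisfies one of its
literals over $Y$.
\end{defi}

If $H$ is attached to the rest of a formula only by safe axioms, then an irredundant script gains nothing by entering $H$ from
outside.

\begin{lem}\label{projection}
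Let $H\subseteq F$, let $Y$ be the set of variables of $H$, and let $R$ be a trap of $H$. Let $F^\circ$ consist of the axioms of
$F$ without variables in $Y$, and suppose that every axiom outside $H\cup F^\circ$ is safe. If $F$ has an irredundant $r$-bounded
refutation of length $L$ in which no step has only axioms of $H$ as premises, then $F^\circ$ has an $r$-bounded refutation of
length at most $L$.
\end{lem}
\begin{proof}
For a clause $C$, let $C^Y$ be the set of its literals over $Y$, and let $C^\circ=C\setminus C^Y$. Consider a step $C$ that is not
safe. We divide its premises into three classes: the axioms of $H$, the other safe premises, and the remaining ones, which we call
\emph{outer}. An outer premise is an axiom of $F^\circ$ or an earlier step that is not safe.

\emph{Step 1.} We show that some $\sigma\in R$ falsifies $C^Y$ and satisfies all premises of the first two classes.

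By assumption, the first class is a proper subset of the premises. By irredundancy, there is a total assignment $\beta$ that
satisfies this class and falsifies $C$. Since $C$ is not safe, some elements of $R$ falsify $C^Y$. Among them choose $\sigma$ that
differs from $\beta$ on the fewest variables of $Y$.

Suppose that $\sigma$ falsifies a premise $A$ of the first class. As $\beta$ satisfies $A$, the two assignments differ on a variable
$x$ of $A$. Both falsify $C^Y$, so $x$ does not occur in $C$. Flipping $x$ in $\sigma$ gives an element of $R$ that falsifies $C^Y$
and is closer to $\beta$, a contradiction. Hence $\sigma$ satisfies the first class. It satisfies the second because
$\sigma\in R$.

\emph{Step 2.} We show that $C^\circ$ follows from the clauses $B^\circ$, where $B$ ranges over the outer premises. Otherwise some
assignment to the variables outside $Y$ satisfies all these clauses and falsifies $C^\circ$. Together with $\sigma$ it satisfies
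every premise of $C$ and falsifies $C$, which is impossible.

Now delete the safe steps, replace each remaining clause $C$ by $C^\circ$, and keep only the outer premises. By Step 2 this is an
$r$-bounded script over $F^\circ$. The empty clause is not safe, since $R\neq\emptyset$, so the script is a refutation.
\end{proof}

\section{The cost of saving one reasoning path}\label{cost}

We construct a gadget $H$ with three properties. It has a trap, it is hard to refute, and a single short path that starts inside
it derives clauses that contradict certain safe clauses. Subsection~\ref{gadget} defines $H$ and its trap. Subsections~\ref{hard}
and~\ref{easy} prove the other two properties, and Subsection~\ref{assembly} joins $K+1$ copies.

\subsection{The gadget}\label{gadget}

In the pebble game on a DAG, we start with no pebbles. A pebble may be placed on a vertex whose predecessors all carry pebbles, and
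may be removed at any time. Paul, Tarjan and Celoni \cite{PTC} proved that there is a constant $c_0\in(0,1]$ such that for every
large $n$ some DAG with at most $n$ vertices and in-degree at most 2 has a vertex that cannot be pebbled using at most
$c_0n/\log n$ pebbles.

Keep only this vertex and its ancestors, and add isolated vertices to restore their number to $n$. Number the vertices
$1,\ldots,n$ topologically, with the hard vertex last, and add all arcs $\langle z-1,z\rangle$. Additional vertices and arcs do not
make pebbling easier. Call the resulting DAG $G$, and let $\Pred(z)$ be the set of predecessors of $z$. Thus $|\Pred(z)|\leq3$,
and $z-1\in\Pred(z)$ for $z>1$. Put
\[
m=\left\lfloor\frac{c_0n}{8\log n}\right\rfloor,\qquad w=7m,\qquad
s=\left\lfloor\sqrt{\frac{m^3}{1400\,n}}\right\rfloor=\Theta\!\left(\frac{n}{\log^{3/2}n}\right).
\]
A set of vertices is \emph{attainable} if it is the set of pebbled vertices at some moment of a play with at most $w+1$ pebbles.
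Subsets of attainable sets are attainable. For large $n$, no attainable set contains the vertex $n$.

We call the numbers $1,\ldots,w$ \emph{registers}, and give each vertex access to seven of them.

\begin{lem}\label{expander}
For large $n$ there are sets $J(1),\ldots,J(n)$ of seven registers each, such that
\begin{enumerate}
\item[(i)] every register belongs to $O(\log n)$ of these sets,
\item[(ii)] for every set $X$ of at most $s$ vertices, at least $|X|$ registers belong to $J(z)$ for exactly one $z\in X$.
\end{enumerate}
\end{lem}
\begin{proof}
Divide the registers into seven groups of size $m$. Let each vertex choose one register from each group, uniformly and
independently. A register is chosen $n/m\geq\log n$ times in expectation. By the Chernoff bound it is chosen at least $6n/m$ times
with probability at most $2^{-6n/m}\leq n^{-6}$. So (i) fails with probability at most $n^{-5}$.

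Let $|X|=k\geq1$. If its $7k$ choices reach at least $4k$ distinct registers, then at least $k$ registers are reached exactly once.
Otherwise at least $3k$ choices repeat an earlier one, and each choice does so with conditional probability at most $k/m$. Hence (ii)
fails with probability at most
\[
\sum_{k=1}^{s}\Bigl(\frac{en}{k}\Bigr)^k2^{7k}\Bigl(\frac km\Bigr)^{3k}
=\sum_{k=1}^{s}\Bigl(\frac{128\,e\,nk^2}{m^3}\Bigr)^k\leq\sum_{k\geq1}4^{-k}=\frac13.\qedhere
\]
\end{proof}

For each vertex $z$ and each $j\in J(z)$ we take two variables $p_{z,j}$ and $q_{z,j}$, called \emph{twins}. They belong to the
vertex $z$ and to the register $j$. The register \emph{holds} $z$ if both are true. Let
\begin{align*}
P_z&=\{p_{z,j}:j\in J(z)\},\qquad Q_z=\{q_{z,j}:j\in J(z)\},\\
W_{a,i}&=\{\neg p_{a,i},\neg q_{a,i}\}\cup\{p_{y,i},q_{y,i}:y\neq a,\ i\in J(y)\}.
\end{align*}
The clause $W_{a,i}$ is false exactly when $i$ holds $a$ and all other variables of $i$ are false. A \emph{location} for $z$ is a
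one-to-one function $f$ on $\Pred(z)$ with $f(a)\in J(a)$ for all $a$. We write $W_f=\bigcup_{a\in\Pred(z)}W_{a,f(a)}$.

\begin{defi}
The gadget $H$ has the following axioms:
\begin{enumerate}
\item[(H1)] $\{\neg u,\neg v\}$, for all distinct variables $u,v$ that share a vertex or a register and are not twins;
\item[(H2)] $W_f\cup P_z$, for every vertex $z$ and every location $f$ for $z$;
\item[(H3)] $W_f\cup\{\neg p_{z,j},q_{z,j}\}$, for all such $z,f$ and every $j\in J(z)$ outside the image of $f$.
\end{enumerate}
\end{defi}

The gadget has $14n$ variables and $O(n\log n)$ axioms, each of width $O(\log n)$. Since $\Pred(1)=\emptyset$, the clause $P_1$ is an
axiom. We use twins because $W_{a,i}$ has to mention the other vertices positively, and a flip of one of these literals must not
put a new vertex into the register.

A \emph{selection} of an assignment $\sigma$ is a set of vertices obtained by choosing, from each register, at most one vertex that it
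holds under $\sigma$. Let $R$ be the set of assignments all of whose selections are attainable.

\begin{lem}\label{istrap}
The set $R$ is a trap of $H$, and the clauses $\{\neg p_{n,j},\neg q_{n,j}\}$ for $j\in J(n)$ are safe.
\end{lem}
\begin{proof}
The all-false assignment is in $R$. If a register holds $n$, then $\{n\}$ is a selection that is not attainable. This proves the
second claim.

Let $\sigma\in R$ falsify $A\in H$, and flip a variable $x$ of $A$. If $x$ becomes false, no new selection appears. So suppose that
$x$ becomes true. Then $x$ occurs positively in $A$, and $A$ is an axiom (H2) or (H3) for some $z$ and $f$. If $x\in W_f$, then its
twin is also in $W_f$ and stays false, so again no new selection appears.

Otherwise $x$ belongs to $z$. Every new selection then has the form $T\cup\{z\}$, where $T$ is a selection of $\sigma$. Since $\sigma$
falsifies $W_f$, the register $f(a)$ holds $a$ and no other vertex, for each $a\in\Pred(z)$. Therefore $T\cup\Pred(z)$ is a selection of
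$\sigma$ as well. It is attainable and has at most $w$ elements, so one more pebble can be placed on $z$. Hence $T\cup\{z\}$ is
attainable.
\end{proof}

\subsection{Refutations of the gadget}\label{hard}

We adapt the width argument of Ben-Sasson and Wigderson for the pigeonhole principle. We also use their length--width theorem
\cite{BW}: if a formula with $\nu$ variables and axioms of width at most $k$ has a resolution refutation of length $L$, then it has one
in which all clauses have width at most $k+O(\sqrt{\nu\log L})$.

Let $g$ be a one-to-one partial function from vertices to registers with $g(z)\in J(z)$. The assignment whose true variables are exactly
the $p_{z,g(z)}$ and $q_{z,g(z)}$ is called a \emph{placement}. It \emph{covers} the vertices in the domain of $g$. Every placement
satisfies (H1) and (H3), and it satisfies the axioms (H2) of each vertex that it covers.

\begin{lem}\label{ishard}
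Every resolution refutation of $H$ has length $2^{\Omega(n/\log^3n)}$.
\end{lem}
\begin{proof}
For a clause $C$, let $\mu(C)$ be the least size of a set $X$ of vertices such that every placement covering $X$ satisfies $C$. Such a set
exists because no placement covers all $n>w$ vertices. Axioms have $\mu\leq1$, and $\mu$ of a resolvent is at most the sum of its values
on the premises. By Lemma~\ref{expander}(ii) and Hall's theorem, any $s$ vertices are covered by some placement, so
$\mu(\emptyset)>s$. In any resolution refutation, the first step $C$ with $\mu(C)>s/2$ therefore has $\mu(C)\leq s$. Let $X$ witness
$\mu(C)$.

Consider a register $j$ that belongs to $J(z)$ for exactly one $z\in X$. By minimality, some placement covers $X\setminus\{z\}$ and
falsifies $C$. It does not cover $z$. Assign $z$ to $j$, removing the previous occupant of $j$ if there is one; that occupant is not in
$X$. The new placement covers $X$, so it satisfies $C$. Only variables of $j$ have changed, hence $C$ mentions one of them.

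By Lemma~\ref{expander}(ii), the width of $C$ is at least $|X|>s/2$. The length--width theorem gives
$\log L=\Omega\bigl((s/2-O(\log n))^2/n\bigr)=\Omega(n/\log^3n)$ for the length $L$ of any resolution refutation.
\end{proof}

\subsection{A reasoning path through the gadget}\label{easy}

For a non-empty clause $E$ that shares no variable with $H$, define the \emph{links}
\[
\Lambda(E)=\bigl\{\{\neg p_{n,j},\neg q_{n,j}\}\cup E:j\in J(n)\bigr\}.
\]

\begin{lem}\label{iseasy}
There is a resolution script over $H\cup\Lambda(E)$ that has one path, has length $O(n\log n)$, and ends with $E$.
\end{lem}
\begin{proof}
We start from the axiom $P_1$ and pass through the list
\[
P_1,\ Q_1,\ P_2,\ Q_2,\ \ldots,\ P_n,\ Q_n,\ E.
\]
For each clause $C\neq P_1$ of the list, let $\A_C$ consist of the axioms (H1) and of the following clauses:
\begin{itemize}
\item for $C=P_z$, the axioms (H2) of $z$, and $P_a,Q_a$ for $a\in\Pred(z)$;
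\item for $C=Q_z$, the axioms (H3) of $z$, the clause $P_z$, and $P_a,Q_a$ for $a\in\Pred(z)$;
\item for $C=E$, the links, and $P_n,Q_n$.
\end{itemize}
Each member of $\A_C$ is an axiom or comes before $C$ in the list. The clause $C'$ directly before $C$ belongs to $\A_C$.

\emph{Step 1.} We show that $C$ has a decision tree over $\A_C$ with $O(\log n)$ leaves. Note that if values of the variables of a vertex
$a$ satisfy $P_a$ and $Q_a$ and falsify no axiom (H1), then the true ones form exactly one pair of twins. For $C=E$ it is therefore
enough to query the 14 variables of $n$.

Let $C$ be $P_z$ or $Q_z$. First query all variables of the vertices in $\Pred(z)\cup\{z\}$ that are not in $C$. This gives a constant
number of branches. Consider a branch that has not falsified a clause of $\A_C$. On it, each $a\in\Pred(z)$ is held by one register
$f(a)$. By (H1), $f$ is a location, and every variable that occurs positively in $W_f$ and already has a value is false. If $C=Q_z$, then
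moreover some $p_{z,j}$ is true, and $j$ is outside the image of $f$.

Now query the $O(\log n)$ remaining variables of $W_f$ one at a time, and stop at the first true one. A true answer falsifies an axiom
(H1). If all answers are false, then $W_f$ is false. Hence so is $W_f\cup P_z$ in the case $C=P_z$, and
$W_f\cup\{\neg p_{z,j},q_{z,j}\}$ in the case $C=Q_z$.

\emph{Step 2.} We show that $\A_C\setminus\{C'\}$ does not imply $C$. Each vertex has seven registers and at most three predecessors, so some
placement covers exactly $\Pred(z)$. For $C=Q_z$ take this placement. For $C=P_z$ take it and make all variables of $Q_{z-1}$ false; the
axioms (H2) of $z$ are then true, since each contains the negation of one of these variables. For $C=E$ falsify $E$, and let a single
$p_{n,j}$ be the only true variable of $H$. In each case the assignment satisfies $\A_C\setminus\{C'\}$ and falsifies $C$.

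\emph{Step 3.} We show that $\A_C$ implies no proper subclause of $C$. If $C$ is $P_z$ or $Q_z$ and $j\in J(z)$, take a placement that covers
$\Pred(z)$ and assigns $z$ to $j$. It satisfies $\A_C$, and of the literals of $C$ it satisfies only the one with index $j$. If $C=E$, take
a placement that covers $n$, and make any one literal of $E$ true and the others false.

By Steps 1 and 2 and Lemma~\ref{linear}, a path that has reached $C'$ can be continued by $O(\log n)$ resolution steps to a subclause of $C$.
By Step 3 this subclause is $C$ itself. The $2n$ pieces together form one path.
\end{proof}

\subsection{The formula $F_{K,n}$}\label{assembly}

Let $K\geq1$. Take copies $H^0,\ldots,H^K$ of the gadget on disjoint sets of variables, and new variables $e_1,\ldots,e_K$. Put
\[
E_0=\{e_1\},\qquad E_c=\{\neg e_c,e_{c+1}\}\quad(0<c<K),\qquad E_K=\{\neg e_K\}.
\]
Let $\Lambda^c$ be the set $\Lambda(E_c)$ written in the variables of $H^c$, and let
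\[
F_{K,n}=\bigcup_{c=0}^{K}\,(H^c\cup\Lambda^c).
\]

\begin{thm}\label{main}
There are constants $\gamma>0$ and $t_0$ with the following property. For all integers $K\geq1$ and $t\geq t_0$ there is a formula $F$ with
at most $(K+1)t$ axioms, each of width $O(\log t)$, such that
\begin{enumerate}
\item[(i)] $F$ has a resolution refutation with at most $K+1$ paths and length at most $(K+1)t$;
\item[(ii)] for every $r$, each irredundant $r$-bounded refutation of $F$ with at most $K$ paths has length at least
$2^{\gamma t/\log^4t\,-\,r}$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $F=F_{K,n}$ with $n=\lfloor\delta t/\log t\rfloor$. We choose the constant $\delta>0$ so small that $H^c\cup\Lambda^c$ has at most $t$
axioms and the script of Lemma~\ref{iseasy} has fewer than $t$ steps.

(i) For $c=0,\ldots,K$ in turn, write the path that derives $E_c$. For $c\geq1$ extend it by one step, which resolves $E_c$ with the clause
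$\{e_c\}$ that ends the previous path. This gives $\{e_{c+1}\}$ if $c<K$, and the empty clause if $c=K$.

(ii) Consider such a refutation, of length $L$. A step whose premises are all axioms of $H^c$ starts a path, and different $c$ require
different steps. There are $K+1$ copies, so for some $c$ there is no such step. By Lemma~\ref{istrap}, the copy $H^c$ has a trap for which the
axioms of $\Lambda^c$ are safe. Lemmas~\ref{projection} and~\ref{toresolution} then give a resolution refutation of
$F\setminus(H^c\cup\Lambda^c)$ of length at most $2^rL$. Keep only the steps on which its last step depends.

If an axiom is still used, then each of its literals is resolved upon, so the complementary literal occurs in a used axiom too. The literals
$\neg e_c$ and $e_{c+1}$ occur only in $\Lambda^c$. Hence $\Lambda^{c-1}$ and $\Lambda^{c+1}$, where they exist, are not used. Continuing in both
directions, we see that no link is used. The premises of a resolution step share a variable and the copies do not, so by induction every step
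depends on the axioms of one copy only. We have obtained a resolution refutation of a copy of $H$. By Lemma~\ref{ishard},
\[
2^rL\geq2^{\Omega(n/\log^3n)}=2^{\Omega(t/\log^4t)}.\qedhere
\]
\end{proof}

\section{Consequences and other measures of readability}\label{other}

In this section $r\geq2$ is a constant, for instance 25.

\begin{cor}\label{fixed}
For every fixed $K\geq1$ and all large $N$, some formula has a resolution refutation with at most $K+1$ paths and length at most $N$, while its
irredundant $r$-bounded refutations with at most $K$ paths have length $2^{\Omega(N/\log^4N)}$. On the other hand, every formula with a
resolution refutation of length $N$ has one with a single path and length $2^{O(N\log\log N/\log N)}$.
\end{cor}
\begin{proof}
For the first claim take $t=\lfloor N/(K+1)\rfloor$. The second is a consequence of known results. By \cite{BIW}, a formula with a resolution
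refutation of length $N$ has a tree-like one, and so a decision tree for the empty clause, of size $2^{O(N\log\log N/\log N)}$. Apply
Lemma~\ref{linear} to this tree.
\end{proof}

For $K=1$ we see that one restart can shorten a tautology-free linear resolution refutation exponentially. The two paths of the short refutation
can be joined by a single superfluous reference, so the hypothesis of irredundancy cannot be waived even for one step.

A script of length $N$ has at most $N$ paths. Rewriting at polynomial cost cannot always do much better.

\begin{cor}\label{many}
For every $\varepsilon>0$ and all large $N$, some formula has a resolution refutation of length at most $N$, while its irredundant $r$-bounded
refutations with at most $N/(\log N)^{1+\varepsilon}$ paths have length at least $2^{(\log N)^{1+\varepsilon-o(1)}}$.
\end{cor}
\begin{proof}
Take $t=\lfloor(\log N)^{1+\varepsilon}/2\rfloor$ and $K=\lfloor N/t\rfloor-1$ in Theorem~\ref{main}.
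\end{proof}

The number of paths is the objective of the 1st Method of Improving Legibility in \cite{Pak}. The 2nd Method counts the reference arcs between
different paths. The 5th counts the steps that need a label, that is, the steps cited by some step other than the next one. The lower bound
carries over to both.

\begin{cor}
Let $F$ be the formula of Theorem~\ref{main}. Every irredundant $r$-bounded refutation of $F$ with fewer than $K$ references between different
paths, or with fewer than $K$ labels, has length at least $2^{\gamma t/\log^4t\,-\,r}$.
\end{cor}
\begin{proof}
Delete the steps on which the last step does not depend. This removes a suffix of each path, so it increases neither count. The final step of
each path but the last is now cited by some later step. That step lies in another path, and by maximality it is not the next step. So both
counts are at least the number of paths minus one, and Theorem~\ref{main}(ii) applies.
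\end{proof}

\section{Conclusion}\label{conclusion}

For irredundant clausal scripts with boundedly many premises per step, a large number of reasoning paths can be forced by the statement that is
proved. Each gadget of $F_{K,n}$ needs a path that starts inside it, and a script that leaves out one gadget has to prove a hard pigeonhole
principle instead. A tool that keeps such scripts irredundant and short therefore cannot promise to remove even one path, however freely it
rewrites them.

Two gaps remain. Our axioms have logarithmic width, and we do not know whether the same bounds hold for axioms of constant width. We also do not
know whether every resolution refutation of length $N$ can be turned into an irredundant one of polynomial length with $O(N/\log N)$ paths. By
Corollary~\ref{many}, the exponent of the logarithm in such a result could not be improved.

\end{document}
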